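\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ad}{\operatorname{ad}}

\title{The Total Variation Needed to Steer a Bilinear Schr\"odinger Equation in Bounded Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Kato's estimate, a control that brings a Schr\"odinger equation with bounded coupling to energy $E$ has total variation at least of order $E$. We show that the cost is much larger when the time is bounded. On every closed manifold of dimension $d\geq2$, with finitely many smooth control potentials, approaching a typical state of energy at most $E$ requires total variation at least $E^{d-o(1)}$. The exponent $d$ is optimal. On the flat torus with $4d-2$ trigonometric potentials, any two such states can be joined up to an error $\varepsilon$ with total variation $O(E^{d+\eta})$, in a time that depends on $\varepsilon$ and $\eta>0$ but not on $E$. For $d\geq 2$, with $d$ more potentials, one can take $\eta=0$.
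\end{abstract}

\section{INTRODUCTION}

\subsection{Control of quantum systems}
Let $\Omega$ be a closed Riemannian manifold of dimension $d$. A particle on $\Omega$ driven by $m$ external fields obeys
\begin{equation}\label{EQ_main}
\ii\frac{\partial\psi}{\partial t}=(-\Delta+V)\psi+\sum_{j=1}^m u_j(t)W_j\psi ,
\end{equation}
where $V,W_1,\dots,W_m$ are smooth real functions.

Approximate controllability of (\ref{EQ_main}) is known in many situations. Under non-resonance conditions it holds in large time, with $L^1$ bounds on the control in terms of matrix elements of the coupling \cite{BCCS}. On tori with trigonometric potentials it holds in arbitrarily small time, by work of Duca and Nersesyan \cite{DN} and of Beauchard and Pozzoli \cite{BP}. Recent results treat Sobolev norms \cite{N1}, exact controllability on the circle \cite{N2} and general manifolds \cite{BDP}. To our knowledge, they do not determine how large a control must be to reach a general state of given energy within a given time. The relation between transfer time and size of the control is among the open questions discussed in \cite{BCS}.

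\subsection{Total variation, energy and time}
The size of the control that is tied to the energy is its total variation. By Kato's theory \cite{Kato}, the energy grows at most linearly with it. Boussa\"id, Caponigro and Chambrion \cite{BCC} showed that this rate is attained for a planar rotor, and proposed the total variation as a cost for optimal control. In their example the dimension is one, the targets are eigenstates, and the duration tends to infinity.

We ask whether the agreement between total variation and energy survives for arbitrary targets in bounded time. It does not when $d\geq2$, for the following heuristic reason. A control of total variation $K$ keeps the energy below $O(K)$, hence the speed below $O(\sqrt K)$. At that speed, a smooth potential cannot make the particle respond to frequencies much larger than $\sqrt K$. In time $T$, the control therefore transmits about $T\sqrt K$ numbers, whereas a state of energy at most $E$ has about $E^{d/2}$ coordinates. This suggests $K\gtrsim E^d/T^2$.

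Lloyd and Montangero \cite{LM} proposed a count of this kind for controls with prescribed bandwidth, and entropy arguments were used to exclude exact controllability in \cite{Shi,NN}. Here no bandwidth is prescribed: it is deduced from the total variation. The larger part of the paper shows that, for bounded $T$, the count gives the true exponent.

\subsection{Framework and notations}
We write $H=-\Delta+V$, and $\|\cdot\|$ for the $L^2$ norm and the operator norm. The span $\mathcal H_E$ of the eigenfunctions of $H$ with eigenvalue at most $E$ has dimension $N(E)\sim c_\Omega E^{d/2}$, by Weyl's law. Its unit sphere $\mathcal S_E$ carries the uniform probability measure. By a state of energy at most $E$ we mean an element of $\mathcal S_E$.

A \emph{control} is a function $u:[0,T_u]\to\mathbf R^m$ of bounded variation, and $TV(u)$ is the total variation of its extension by zero. Thus $|u|\leq TV(u)$, and $TV$ is subadditive under concatenation. The propagator of (\ref{EQ_main}) is $\Upsilon^u_t$, and $\Upsilon^u=\Upsilon^u_{T_u}$.

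\begin{definition}
The \emph{cost} $\mathcal C(E,T,\varepsilon)$ is the supremum over $\psi_0,\psi_1\in\mathcal S_E$ of
$$
\inf\{TV(u) : T_u\leq T,\ \|\Upsilon^u\psi_0-\psi_1\|\leq\varepsilon\}.
$$
\end{definition}

\subsection{Main results}

\subsubsection{A lower bound for every system}
The first result needs no assumption besides smoothness. In particular, it covers a single input.

\begin{thm}\label{THM_lower}
Let $d\geq2$, $\eta>0$ and $0<\beta<1$. There exist $c,E_0>0$ with the following property. Let $E\geq E_0$, $T\geq1$ and $K\geq E$ satisfy
$$
T^2K\leq E^{d-\eta},
$$
and let $\psi_0\in\mathcal S_E$. Then, for all $\psi_1\in\mathcal S_E$ outside a set of probability at most $\exp(-cE^{d/2})$, every control with $T_u\leq T$ and $TV(u)\leq K$ satisfies $|\langle\psi_1,\Upsilon^u\psi_0\rangle|<\beta$.
\end{thm}

Taking $\beta=1/2$ gives, for all $T>0$ and $0<\varepsilon\leq1$,
\begin{equation}\label{EQ_liminf}
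\liminf_{E\to\infty}\frac{\log\mathcal C(E,T,\varepsilon)}{\log E}\geq d .
\end{equation}
For $d=1$, (\ref{EQ_liminf}) follows from Kato's estimate. Theorem~\ref{THM_lower} also shows that reaching typical targets at Kato's rate $K=O(E)$ takes a time at least $E^{(d-1)/2-o(1)}$.

\subsubsection{A matching upper bound}
The second result concerns $d$ planar rotors. Let $(e_j)$ be the canonical basis of $\mathbf Z^d$ and
$$
\mathcal K=\{e_1,\dots,e_d\}\cup\{e_1+e_j:2\leq j\leq d\}.
$$

\begin{assumption}\label{ASS_torus}
The manifold is the flat torus $\mathbf T^d=(\mathbf R/2\pi\mathbf Z)^d$, $V=0$, and the control potentials include $\cos(k\cdot x)$ and $\sin(k\cdot x)$ for all $k\in\mathcal K$.
\end{assumption}

\begin{assumption}\label{ASS_trap}
The control potentials also include $W_*(x_1),\dots,W_*(x_d)$, where $W_*\in C^\infty(\mathbf T)$ and $W_*(x)=x^2$ near $0$.
\end{assumption}

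\begin{thm}\label{THM_upper}
Let Assumption~\ref{ASS_torus} hold and let $0<\varepsilon\leq1$.
\begin{enumerate}
\item For every $\eta>0$ there exist $T$ and $C$ such that $\mathcal C(E,T,\varepsilon)\leq CE^{d+\eta}$ for all $E\geq1$.
\item If $d\geq2$ and Assumption~\ref{ASS_trap} holds, there exist $T$ and $C$ such that $\mathcal C(E,T,\varepsilon)\leq CE^{d}$ for all $E\geq1$.
\end{enumerate}
\end{thm}

In the second case, for every sufficiently large fixed $T$,
$$
\mathcal C(E,T,\varepsilon)=E^{d+o(1)}=N(E)^{2+o(1)} .
$$
The cost is thus essentially the square of the number of levels. Plane waves do not reveal this. Applying the first statement with $d=1$ in each variable, one reaches any plane wave of $\mathcal S_E$ from the ground state with total variation $O(E^{1+\eta})$ in bounded time.

\subsection{Content of the paper}
Theorem~\ref{THM_lower} is proved in Section~\ref{SEC_estimates}. Section~\ref{SEC_laws} constructs three elementary control laws on the torus. The main one prescribes $R$ independent phases, along one direction of the momentum lattice, at cost $O(R^2)$. Section~\ref{SEC_example} proves Theorem~\ref{THM_upper} by spreading the $N(E)$ coordinates of the state along that direction.

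\section{ESTIMATES BASED ON TOTAL VARIATION}\label{SEC_estimates}

\subsection{Higher order energies}
We first apply Kato's argument to powers of the Hamiltonian.

\begin{lemma}\label{LEM_kato}
For every integer $r\geq1$ there exists $C_r$ such that $\|H^r\Upsilon^u_t\psi\|\leq C_rK^r$ whenever $K\geq1$, $TV(u)\leq K$ and $\psi\in\mathcal S_K$.
\end{lemma}
\begin{proof}
For $z\in\mathbf R^m$ with $|z|\leq K$, put
$$
A_z=c+K^{-1}(H+z\cdot W)=-K^{-1}\Delta+V_z,
$$
with a constant $c$ such that $V_z\geq1$. The functions $V_z$ are bounded in $C^\infty$. By semiclassical elliptic regularity, $\|A_z^rv\|$ is equivalent to $\|(1-K^{-1}\Delta)^rv\|$, uniformly in $K$ and $z$. Expanding $A_{z'}^r-A_z^r$ then gives
$$
\|A_{z'}^rv\|\leq(1+C|z'-z|/K)\,\|A_z^rv\| .
$$
For a step function $u$, the quantity $\|A_{u(t)}^r\Upsilon^u_t\psi\|$ is constant between jumps. It is therefore at most $e^C\|A_0^r\psi\|$, which is bounded. This proves the lemma for step functions. A general control is a uniform limit of step functions with no larger total variation. The propagators converge in norm, and the bound passes to the limit.
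\end{proof}

Fix a real $f\in C_c^\infty(\mathbf R)$ with $f(\lambda)=\lambda$ on $[-1,1]$. For $0<h\leq1$, let $H_h=h^{-2}f(h^2H)$. This is a smooth version of the Galerkin approximations used in \cite{BCC}. For $r\geq1$,
\begin{equation}\label{EQ_cutoff}
\|(H-H_h)v\|\leq C_rh^{2r-2}\|H^rv\| .
\end{equation}

\subsection{The propagator on a short interval}
Let $\mathfrak f$ be the free real Lie algebra on $X_0,\dots,X_m$. For $0<h,\tau\leq1$, let $\mathcal R$ be its representation by bounded skew-adjoint operators given by
$$
\mathcal R(X_0)=-\ii\frac\tau h f(h^2H),\qquad \mathcal R(X_j)=-\ii\frac\tau hW_j .
$$
The operators $f(h^2H)$ and $W_j$ are semiclassical pseudodifferential operators of order zero. Such operators are uniformly bounded on $L^2$, and the commutator of two of them is $h$ times a third one \cite[Ch.~14]{Zw}. Hence every bracket $Y$ of length $\ell$ satisfies
\begin{equation}\label{EQ_bracket}
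\|\mathcal R(Y)\|\leq C_\ell\,\tau^\ell/h .
\end{equation}

Let $\mathfrak f_p$ be the span of the brackets of length at most $p$. We identify it with the Lie algebra of the free nilpotent group $G_p$ of step $p$. Given a bounded measurable $a:[0,1]\to\mathbf R^{m+1}$, let $\exp Z(t)$ be the solution in $G_p$ of $g'=(a\cdot X)g$, $g(0)=1$. Thus $Z(t)\in\mathfrak f_p$ is the truncated Magnus, or Chen--Strichartz, series \cite{Str}.

\begin{lemma}\label{LEM_nil}
Let $U'=\mathcal R(a\cdot X)U$ and $U(0)=1$. Then $|Z(1)|\leq C$ and
$$
\|U(1)-e^{\mathcal R(Z(1))}\|\leq C\tau^{p+1}/h ,
$$
where $C$ depends only on $p$, on a bound for $|a|$ and on the system.
\end{lemma}
\begin{proof}
Modulo brackets of length larger than $p$,
$$
\sum_{r=0}^{p-1}\frac{\ad_Z^rZ'}{(r+1)!}=a\cdot X .
$$
Solving this length by length shows that $Z$ and $Z'$ are bounded. Put $B=\mathcal R(Z)$. Since $e^{sB}$ is unitary, Taylor's formula gives
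\begin{align*}
(e^B)'e^{-B}&=\int_0^1e^{sB}B'e^{-sB}\,\mathrm ds\\
&=\sum_{r=0}^{p-1}\frac{\ad_B^rB'}{(r+1)!}+O(\|\ad_B^pB'\|).
\end{align*}
By (\ref{EQ_bracket}), this is $\mathcal R(a\cdot X)+O(\tau^{p+1}/h)$. Duhamel's formula concludes.
\end{proof}

\subsection{Counting the propagators}

\begin{proposition}\label{PRO_entropy}
For every $\gamma>0$ there exists $C$ with the following property. For all $K,T\geq1$ there is a finite set $\mathcal N$ of unitary operators with
$$
\log\#\mathcal N\leq C\,T\sqrt K\,(KT)^{3\gamma},
$$
such that, for each control with $T_u\leq T$ and $TV(u)\leq K$, some $U\in\mathcal N$ satisfies $\|(\Upsilon^u-U)\psi\|\leq C/(KT)$ for all $\psi\in\mathcal S_K$.
\end{proposition}
\begin{proof}
Set $\tau=(KT)^{-\gamma}$ and $h=\tau K^{-1/2}$, and choose $p$ with $\gamma(p-2)\geq2$. By Lemma~\ref{LEM_kato}, (\ref{EQ_cutoff}) and Duhamel's formula, replacing $H$ by $H_h$ changes $\Upsilon^u\psi$ by at most
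$$
CTh^{2p-2}K^p=CTK\tau^{2p-2}\leq C/(KT).
$$
Cut $[0,T_u]$ into $n=\lceil T/(\tau h)\rceil\leq2T\sqrt K\tau^{-2}$ equal intervals. Rescaled to $[0,1]$, the modified equation on each of them is that of Lemma~\ref{LEM_nil}, with $a_0=T_u/(n\tau h)$ and $a_j=a_0h^2u_j$. These coefficients are bounded by $1$.

The propagator on each interval is thus within $C\tau^{p+1}/h$ of $e^{\mathcal R(Z)}$, for some $Z$ in a fixed ball of $\mathfrak f_p$. By (\ref{EQ_bracket}), this remains true after rounding $Z$ to a lattice of mesh $\tau^p$. The total error is at most
$$
Cn\tau^{p+1}/h\leq CTK\tau^{p-2}\leq C/(KT).
$$
Let $\mathcal N$ be the set of products of $n$ such rounded exponentials. It has at most $(C\tau^{-p})^{n\dim\mathfrak f_p}$ elements, which gives the claim.
\end{proof}

\emph{Proof of Theorem~\ref{THM_lower}.} We have $KT\leq E^d$ and $T\sqrt K\leq E^{(d-\eta)/2}$. With $\gamma=\eta/(12d)$, Proposition~\ref{PRO_entropy} gives $\log\#\mathcal N\leq CE^{d/2-\eta/4}$. For large $E$, if some admissible control gives $|\langle\psi_1,\Upsilon^u\psi_0\rangle|\geq\beta$, then $|\langle\psi_1,U\psi_0\rangle|\geq\beta/2$ for some $U\in\mathcal N$. For each $U$, the set of such $\psi_1$ has probability at most $(1-\beta^2/4)^{N(E)-1}$. The union bound and Weyl's law conclude. \hfill$\blacksquare$

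\section{ELEMENTARY CONTROL LAWS ON THE TORUS}\label{SEC_laws}

From now on Assumption~\ref{ASS_torus} holds, and the measure of $\mathbf T^d$ is normalized. With $D=-\ii\nabla$ we have $H=|D|^2$ and $e^{2\pi\ii H}=1$. All vectors to which operations are applied have norm at most $1$. We put
$$
\|v\|_1=\|v\|+\|\nabla v\|,\qquad \rho_j(v)=\|(e^{\ii x_j}-1)v\|,
$$
and $\rho=\max_j\rho_j$. The seminorm $\rho_j$ measures concentration near $x_j=0$: for $x_j\in[-\pi,\pi]$,
\begin{equation}\label{EQ_tail}
\|\mathbf 1_{|x_j|>r}v\|\leq2\rho_j(v)/r .
\end{equation}
The \emph{degree} of a trigonometric polynomial is the largest $|\xi|_\infty$ in its spectrum. Truncating $v$ to degree $b$ changes it by at most $\|v\|_1/b$.

\begin{definition}
A \emph{mask} is an operator $\mu(k\cdot D)$, with $k\in\mathcal K$ and $\mu$ a unimodular function on $\mathbf Z$. A \emph{kick} is the multiplication by $e^{\ii s\varphi(x_j)}$, with $\varphi$ a real trigonometric polynomial. A \emph{lens} is the multiplication $Q_j^s$ by $e^{\ii sx_j^2/2}$, where $x_j\in[-\pi,\pi]$. A control $u$ \emph{realizes} an operator $G$ on $v$ with error $\delta$ if $\|\Upsilon^uv-Gv\|\leq\delta$.
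\end{definition}

Masks preserve $\|v\|_1$. Kicks and lenses increase it by $O(|s|)$ and preserve every $\rho_j$.

\subsection{Masks from random controls}

\begin{proposition}\label{PRO_mask}
For every $\delta\in(0,1)$ there exists $C$ such that, if $R\geq1$ and $\|v\|_1\leq R$, every mask is realized on $v$ with error $\delta$ by a control with $T_u\leq C$ and $TV(u)\leq CR^2$.
\end{proposition}

The control consists of a white noise followed by its opposite with slightly shifted Fourier phases, repeated a bounded number of times. As for randomized product formulas \cite{Cam}, it is enough to compute a mean propagator.

\begin{proof}
It suffices to obtain the error $4\delta$. At the price of an error $2\delta$, we assume that $v$ has degree at most $b=\lceil R/\delta\rceil$. Let $\mu(k\cdot D)$ be the mask, $S=e^{\ii k\cdot x}$, and $\omega(\xi)=2k\cdot\xi+|k|^2$. Then
$$
e^{\ii tH}Se^{-\ii tH}=Se^{\ii t\omega(D)} .
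$$
Take $M=20b$, so that $\omega(\xi)$ and $\omega(\xi-k)=\omega(\xi)-2|k|^2$ lie in $(-M/2,M/2)$ for $|\xi|_\infty\leq b$. We can then define recursively $\theta:\mathbf Z/M\mathbf Z\to[0,2\pi)$ so that the bounded function
$$
\Theta(\xi)=\theta(\omega(\xi))-\theta(\omega(\xi-k))
$$
satisfies $e^{-\ii\Theta(\xi)}=\mu(k\cdot\xi)$ for $|\xi|_\infty\leq b$. In Steps 1 and 2, the implied constants are absolute.

\emph{Step 1: a train of impulses.} Let $\zeta\in\mathbf C^M$. At the times $t_l=2\pi l/M$, $0\leq l<M$, apply the impulses $\exp(-\ii(\zeta_lS+\bar\zeta_lS^*))$, and evolve freely otherwise. The propagator at time $2\pi$ is
$$
U=e^{-\ii B_{M-1}}\cdots e^{-\ii B_0},\qquad B_l=\zeta_lS_l+\bar\zeta_lS_l^*,
$$
where $S_l=Se^{\ii t_l\omega(D)}$ is unitary.

Let the $\zeta_l$ be independent circular complex Gaussian variables with $\EE|\zeta_l|^2=\alpha^2/M$, where $\alpha\leq1$. The spectral theorem for $S_l$ gives
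$$
\EE B_l^2=2\alpha^2/M,\qquad \EE e^{-\ii B_l}=e^{-\alpha^2/M}.
$$
Let $U_l$ be the product of the first $l$ factors and let $w$ be a unit vector. Then $\EE U_l=e^{-l\alpha^2/M}$, so $\EE\|(U_l-1)w\|^2\leq2\alpha^2$.

Write $U=1-\ii B+Y$ with $B=\sum_lB_l$. Then $\EE B^2=2\alpha^2$, $\EE Y=e^{-\alpha^2}-1$, and
$$
Y=-\ii\sum_lB_l(U_l-1)+\sum_l(e^{-\ii B_l}-1+\ii B_l)U_l .
$$
Applied to $w$, the first sum consists of martingale differences, and its mean square is at most $4\alpha^4$. The second sum has norm at most $2\sum_l|\zeta_l|^2$. The same argument applies to $U^*$, with the order reversed. Hence
\begin{equation}\label{EQ_Y}
\EE\|Yw\|^2+\EE\|Y^*w\|^2=O(\alpha^4).
\end{equation}

\emph{Step 2: the echo.} The variables $\hat\zeta(a)=\sum_l\zeta_le^{\ii t_la}$, $a\in\mathbf Z/M\mathbf Z$, are independent circular Gaussians of variance $\alpha^2$, and $B$ is the sum of $S\hat\zeta(\omega(D))$ and its adjoint. For $0<\kappa\leq1$, define a second train $\zeta'$ by
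$$
\hat\zeta'(a)=-e^{\ii\kappa\theta(a)}\hat\zeta(a).
$$
It has the same law as $\zeta$, so Step 1 applies to its propagator $U'=1-\ii B'+Y'$. Since $\EE\,\hat\zeta(a)\hat\zeta(a')=0$ for all $a,a'$,
\begin{align*}
-\EE B'B&=\alpha^2\big(e^{-\ii\kappa\theta(\omega(D))}+e^{\ii\kappa\theta(\omega(D-k))}\big)\\
&=2\alpha^2-\ii\alpha^2\kappa\,\Theta(D)+O(\alpha^2\kappa^2).
\end{align*}
By (\ref{EQ_Y}) and the Cauchy--Schwarz inequality, the operators $\EE B'Y$, $\EE Y'B$ and $\EE Y'Y$ have norm $O(\alpha^3)$. Therefore
$$
\EE\,U'U=1-\ii\alpha^2\kappa\,\Theta(D)+O(\alpha^2\kappa^2+\alpha^3).
$$

Let $r$ be an integer, $\kappa=r^{-1/5}$ and $\alpha=\kappa^2$. Then the contraction $\EE\,U'U$ equals $e^{-\ii\Theta(D)/r}+O(\kappa/r)$. The product $\mathcal U$ of $r$ independent copies of $U'U$ thus has mean $e^{-\ii\Theta(D)}+O(\kappa)$. As $\mathcal U$ is unitary,
$$
\EE\|\mathcal Uv-e^{-\ii\Theta(D)}v\|^2=O(\kappa).
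$$

\emph{Step 3: from impulses to a control.} Constants may now depend on $\delta$. Let $\Lambda$ be the sum of the moduli of all $2rM$ amplitudes, so that $\EE\Lambda\leq2r\sqrt M$. Fix $r$ large in terms of $\delta$. By Markov's inequality, there is an outcome with
$$
\|\mathcal Uv-\mu(k\cdot D)v\|\leq\delta,\qquad\Lambda\leq C\sqrt R .
$$
Along the corresponding impulsive trajectory, $\|\cdot\|_1$ stays below $R+C\Lambda\leq CR$.

Spread each impulse uniformly over a time $t_*\leq2\pi/M$. For $P=\zeta_lS+\bar\zeta_lS^*$, two applications of Duhamel's formula give
\begin{multline*}
\|(e^{-\ii(t_*H+P)}-e^{-\ii t_*H}e^{-\ii P})w\|\\
\leq t_*\sup_{0\leq s,t\leq1}\|[H,P]e^{-\ii st_*H}e^{-\ii tP}w\| .
\end{multline*}
For $w$ on the trajectory, this is at most $Ct_*|\zeta_l|R$. The total error is at most $Ct_*R^{3/2}$, which is below $\delta$ for $t_*=cR^{-3/2}$ with $c$ small. The resulting control has duration $4\pi r$ and total variation at most $C\Lambda/t_*\leq CR^2$.
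\end{proof}

\subsection{Kicks}
The next construction rests on the saturation by products of gradients used in \cite{DN}. Lemma~\ref{LEM_nil} allows us to carry it out with an arbitrarily small loss in the exponent.

\begin{proposition}\label{PRO_kick}
Let $\varphi$ be a real trigonometric polynomial of one variable and let $\delta,\gamma\in(0,1]$. There exists $C$ such that, if $R\geq1$, $|s|\leq R$ and $\|v\|_1\leq R$, the kick $e^{\ii s\varphi(x_j)}$ is realized on $v$ with error $\delta$ by a control with $T_u\leq C$ and $TV(u)\leq CR^{2+\gamma}$.
\end{proposition}
\begin{proof}
We use only $W_1=\cos x_j$ and $W_2=\sin x_j$. As before, we may assume that $v$ has degree at most $\lceil R/\delta\rceil$.

For functions $g_1,g_2$ of $x_j$,
$$
[-\ii g_1/h,[-\ii g_2/h,-\ii hH]]=-2\ii g_1'g_2'/h .
$$
The smallest vector space containing $\cos$ and $\sin$ and stable under $(g_1,g_2)\mapsto g_1'g_2'$ consists of all real trigonometric polynomials. Hence there is a Lie polynomial $\sum_{\ell\leq\ell_0}Y_\ell$, independent of $h$ and with $Y_\ell$ homogeneous of length $\ell$, whose value at $(-\ii hH,-\ii W_1/h,-\ii W_2/h)$ is $\ii\varphi(x_j)/h$.

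Choose $p\geq\ell_0$ with $(p+1-\ell_0)\gamma\geq2\ell_0$, and set
$$
\tau=cR^{-\gamma/(2\ell_0)},\quad h=\frac{\tau^{\ell_0}}R,\quad Z_*=sh\sum_{\ell\leq\ell_0}\tau^{-\ell}Y_\ell .
$$
The small constant $c$ is chosen last. The element $Z_*$ stays in a fixed compact subset of $\mathfrak f_p$, and $\|\mathcal R(Z_*)\|\leq CR$. Moreover $\mathcal R(Z_*)=\ii s\varphi(x_j)$ on functions with spectrum in $|\xi|\leq1/(2h)$. Indeed, $W_1$ and $W_2$ shift frequencies by one unit, and $H_h=H$ on $|\xi|\leq1/h$.

Consider on $G_p$ the right-invariant vector fields
$$
-X_0,\qquad X_0\pm X_1,\qquad X_0\pm X_2 .
$$
They are bracket generating, and the convex cone they generate is symmetric. Such a family is controllable on a connected manifold. Moreover, by Krener's theorem, some open set is reached with at most $\dim G_p$ arcs in time at most $1$; see \cite[Ch.~3]{Jur}. Covering a compact set by finitely many translates of this open set, we reach $\exp Z_*$ with a bounded number of arcs of bounded length.

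We turn this path into a control. An arc of length $t$ along $X_0\pm X_i$ becomes $u_i=\pm h^{-2}$ for a time $\tau ht$. An arc along $-X_0$ becomes $u=0$ for a time $2\pi-\tau ht$, which gives exactly the backward flow $e^{\ii\tau htH}$. Then
$$
T_u\leq C,\qquad TV(u)\leq Ch^{-2},\qquad\|u\|_{L^1}\leq C\tau/h .
$$

It remains to estimate the error. Solutions satisfy
$$
\frac{\mathrm d}{\mathrm dt}\|\psi\|_{H^r}\leq C_r|u|\,\|\psi\|_{H^{r-1}},
$$
and $R\leq\tau/h$. Hence $\|\psi\|_{H^r}\leq C_r(\tau/h)^r$ along the trajectory. By (\ref{EQ_cutoff}), replacing $H$ by $H_h$ in the short forward and backward flows costs $C\tau^{2p+1}/h$. Lemma~\ref{LEM_nil} then gives
$$
\|\Upsilon^uv-e^{\mathcal R(Z_*)}v\|\leq C\tau^{p+1}/h .
$$
For $0\leq t\leq1$ we also have $\|e^{\ii ts\varphi}v\|_{H^{p+1}}\leq CR^{p+1}$. So Duhamel's formula yields
$$
\|e^{\mathcal R(Z_*)}v-e^{\ii s\varphi}v\|\leq CR(hR)^{p+1}\leq C\tau^{p+1}/h .
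$$
The constants do not depend on $c$, and $\tau^{p+1}/h\leq c$. Choosing $c$ small concludes, since $h^{-2}=c^{-2\ell_0}R^{2+\gamma}$.
\end{proof}

\subsection{Lenses from a harmonic trap}

\begin{proposition}\label{PRO_lens}
Let Assumption~\ref{ASS_trap} hold. There is a constant $C_0$, and for every $\delta\in(0,1)$ a constant $C$, such that the following holds. If $R\geq1$, $|s|\leq R$ and $\|v\|_1\leq R$, then $Q_j^s$ is realized on $v$ with error $C_0(\delta+\rho_j(v))$ by a control with $T_u\leq C$ and $TV(u)\leq CR^2$.
\end{proposition}
\begin{proof}
Put $\nu=R/\delta$, and write $x,D$ for $x_j,D_j$. For $s\leq0$, the usual factorization of the harmonic oscillator on $L^2(\mathbf R)$ reads
\begin{equation}\label{EQ_mehler}
e^{\ii sx^2/2}=e^{\ii aD^2}e^{-\ii t(D^2+\nu^2x^2)}e^{\ii aD^2},
\end{equation}
where $\nu\sin(2\nu t)=|s|$ and $2\nu a=\tan(\nu t)$. For $s>0$, replace $\nu^2$ by $-\nu^2$ and use $\sinh$ and $\tanh$. In both cases we can take $\nu t,\nu a\in[0,1]$.

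Let $0\leq\chi\leq1$ be a smooth cutoff, equal to $1$ near $0$ and supported in a small fixed interval. Put $v'=\chi(x)\chi(D/\nu)v$. Then $\|v-v'\|=O(\delta+\rho_j(v))$. Regard $v'$ as a function on $\mathbf R$, with values in the $L^2$ space of the other variables. Up to $O(\nu^{-\infty})$, it is microlocalized where $(x,\xi/\nu)$ is close to the origin.

The three factors in (\ref{EQ_mehler}) quantize linear flows in $(x,\xi/\nu)$ over bounded times, and Egorov's theorem is exact for them \cite[Ch.~11]{Zw}. If the support of $\chi$ is small enough, the evolving function is therefore $O(\nu^{-\infty})$, with its derivatives, outside a compact subset of an open interval on which $W_*=x^2$. Cutting it off and using Duhamel's formula, we find that (\ref{EQ_mehler}), applied to $v'$, holds on the circle with $W_*$ in the middle factor, up to $O(\nu^{-1})=O(\delta)$.

The constant control $\pm\nu^2$ produces the middle factor, times a free evolution in the other variables. The inverse of that evolution and the two outer factors are products of masks. They act on vectors with $\|\cdot\|_1=O(\nu)$, and Proposition~\ref{PRO_mask} concludes.
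\end{proof}

\section{THE EXAMPLE OF $d$ ROTORS}\label{SEC_example}

We now combine a bounded number of masks, kicks and lenses into an arbitrary transfer. In Lemmas~\ref{LEM_fourier} and~\ref{LEM_position}, constants depend only on $d$.

\subsection{Multipliers in $d$ variables}
The first lemma is where the exponent $d$ appears.

\begin{lemma}\label{LEM_fourier}
Let $b,L\geq1$ be integers and $s=L(2b+1)^d$. Let $\mu$ be unimodular on $\mathbf Z^d$, let $v$ have degree at most $b$, and put
$$
\lambda=\rho_1(v)+\rho_1(\mu(D)v)+1/L .
$$
There is a product $G$ of four lenses $Q_1^{\pm s}$ and at most $6d$ masks such that $\|Gv-\mu(D)v\|\leq C\lambda$. When $G$ is applied to $v$, each lens acts on a vector with $\rho_1\leq C\lambda$.
\end{lemma}
\begin{proof}
Let $g(\xi)=\sum_{j\geq2}(2b+1)^{j-1}\xi_j$. On the box $|\xi|_\infty\leq b$, the map $\xi\mapsto\xi_1+g(\xi)$ is injective and $|g|/s\leq1/L$. Choose a unimodular $\tilde\mu$ with $\tilde\mu(\xi_1+g(\xi))=\mu(\xi)$ on this box. The unitary operator $\Sigma$ that moves the frequency $\xi$ to $\xi+g(\xi)e_1$ then satisfies
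\begin{equation}\label{EQ_shear}
\tilde\mu(D_1)\Sigma=\Sigma\mu(D)
\end{equation}
on polynomials of degree at most $b$.

The operator $P=\exp(\ii g(D)D_1/s)$ is a product of $3(d-1)$ masks, because
$$
2D_1D_j=(D_1+D_j)^2-D_1^2-D_j^2 .
$$
For fixed $(\xi_2,\dots,\xi_d)$, it translates $x_1$ by $g/s$. Put $\Xi=Q_1^{-s}PQ_1^s$. If $w$ is supported in $|x_1|\leq1$ and its frequencies $\xi_2,\dots,\xi_d$ are bounded by $b$, expanding $(x_1+g/s)^2$ gives
$$
\Xi w=\Sigma\,e^{\ii g(D)^2/(2s)}Pw .
$$
Without the support condition, this holds up to $C\rho_1(w)$, by (\ref{EQ_tail}). Apply it to $v$ and to $\mu(D)v$. Since Fourier multipliers commute, (\ref{EQ_shear}) gives
$$
\|\tilde\mu(D_1)\Xi v-\Xi\mu(D)v\|\leq C\lambda .
$$
So we take $G=\Xi^{-1}\tilde\mu(D_1)\Xi$. The last assertion follows from the same inequality, since lenses preserve $\rho_1$ and $P^{\pm1}$ changes it by at most $1/L$.
\end{proof}

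As in Fourier optics, a lens exchanges position and momentum.

\begin{lemma}\label{LEM_position}
For an integer $\sigma\geq1$, let $F=e^{\ii H/(2\sigma)}$, which is a product of $d$ masks, and $Q=Q_1^\sigma\cdots Q_d^\sigma$. Then $\rho(Fv)\leq\rho(v)+\|v\|_1/\sigma$. Moreover, for every real $\phi\in C^\infty(\mathbf T^d)$,
\begin{multline*}
\|e^{\ii\phi(D/\sigma)}QFv-QFe^{\ii\phi}v\|\\
\leq C\Big(\rho(v)+\frac{\|v\|_1+\|\nabla\phi\|_\infty}\sigma\Big).
\end{multline*}
\end{lemma}
\begin{proof}
The first claim follows from
$$
F^{-1}e^{\ii x_j}F=e^{\ii x_j}e^{-\ii(2D_j+1)/(2\sigma)} .
$$
If $w$ is supported in $[-1,1]^d$ and $\xi\in\mathbf Z^d$ satisfies $|\xi|_\infty\leq\sigma$, then
$$
Q^{-1}e^{\ii\xi\cdot D/\sigma}Qw=Fe^{\ii\xi\cdot x}F^{-1}w ,
$$
since both sides equal $e^{\ii\xi\cdot x+\ii|\xi|^2/(2\sigma)}w(x+\xi/\sigma)$. By Jackson's theorem, $e^{\ii\phi}$ is uniformly within $C\|\nabla\phi\|_\infty/\sigma$ of a polynomial of degree $\sigma$. Apply the identity to this polynomial and to the restriction of $Fv$ to $[-1,1]^d$, and use (\ref{EQ_tail}).
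\end{proof}

\subsection{A bounded number of multipliers suffices}
The next lemma combines two devices from quantum state synthesis: randomization to flatten the amplitudes \cite{INNRY}, and reflections about the uniform state \cite{Gro}.

\begin{lemma}\label{LEM_synthesis}
For every $\varepsilon>0$ there exist $r$ and $C$ such that the following holds for all $n\geq1$. If $f$ is a unit vector of degree at most $n$, then
$$
\|G_r\cdots G_1f-1\|\leq\varepsilon
$$
for some operators $G_i$, each of which is a unimodular Fourier multiplier or the multiplication by $e^{\ii\phi}$ with $\phi$ real, smooth and $\|\nabla\phi\|_\infty\leq Cn$.
\end{lemma}
\begin{proof}
Multiplying the nonconstant Fourier modes of $f$ by independent random signs gives a function $g$ with $\EE\|g\|_{L^4}^4\leq3$. So a first multiplier takes $f$ to $\cos\alpha+g$, where $0\leq\alpha\leq\pi/2$, $g$ has mean zero, $\|g\|=\sin\alpha$ and $\|g\|_{L^4}\leq2$. We may assume that $\alpha>0$.

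For $a$ of mean zero, let
$$
A_a=|a\rangle\langle1|+|1\rangle\langle a| .
$$
This self-adjoint operator is real-linear in $a$ and has norm $\|a\|$. For $a=-\ii\alpha g/\sin\alpha$, we have $e^{\ii A_a}1=\cos\alpha+g$ and $\|a\|_{L^4}\leq\pi$. It remains to approximate $e^{-\ii A_a}$.

Set $a$ to zero where $|a|>\lambda$, which changes it by at most $\pi^2/\lambda$ in $L^2$. Then apply the de la Vall\'ee Poussin operator that fixes the polynomials of degree $n$, and subtract the mean. We obtain $\tilde a=\phi_1+\ii\phi_2$ with $\|a-\tilde a\|\leq\pi^2/\lambda$. The $\phi_i$ are real, have mean zero and degree at most $2n$, and are bounded by $C\lambda$. By Bernstein's inequality, $\|\nabla\phi_i\|_\infty\leq C\lambda n$. Take $\lambda=2\pi^2/\varepsilon$, so that $\|e^{-\ii A_a}-e^{-\ii A_{\tilde a}}\|\leq\varepsilon/2$.

Let $\Gamma$ be the Fourier multiplier equal to $\ii$ on constants and to $1$ on the other modes. For real $\phi$ of mean zero,
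$$
2A_\phi=\phi-\Gamma^{-2}\phi\,\Gamma^2,\qquad A_{\ii\phi}=\Gamma^{-1}A_\phi\Gamma .
$$
Hence $A_{\tilde a}$ is a sum of four operators, each conjugate to some $\pm\phi_i/2$ by a power of $\Gamma$. Their norms are at most $C\lambda$. The Lie--Trotter formula therefore approximates $e^{-\ii A_{\tilde a}}$ within $\varepsilon/2$, with a number of factors independent of $n$.
\end{proof}

\subsection{Focusing the initial state}

\begin{lemma}\label{LEM_focus}
For every $\varepsilon>0$ there exist a real trigonometric polynomial $\varphi$ and a constant $C$ such that the following holds. Let $\|\psi\|=1$ and $\|\psi\|_1\leq n\leq s$. Then there are a product $G$ of $2d$ masks and the $d$ kicks $e^{\ii s\varphi(x_j)}$, and a vector $w$, with
$$
\|G\psi-w\|\leq\varepsilon,\quad\rho(w)\leq Cn/s,\quad\|w\|_1\leq Cs .
$$
\end{lemma}
\begin{proof}
Choose a compact interval $I\subset(-\pi,\pi)$ and a smooth $0\leq\chi\leq1$ supported in $I^d$, with $\|1-\chi\|\leq\varepsilon$. Translations are products of $d$ masks. By averaging over them, we may assume that $v=\chi\psi$ satisfies $\|\psi-v\|\leq\varepsilon$. Note that $\|v\|_1\leq Cn$.

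Choose $\varphi$ with $\varphi''>0$ on $I$. Then choose a real $y\in C_c^\infty(\mathbf R)$ with $y(\varphi'(x))=x$ on $I$, and put $\Psi=e^{-\ii y}$. Writing $x,D$ for $x_j,D_j$, we have
$$
e^{-\ii s\varphi}e^{\ii tD/s}e^{\ii s\varphi}v=e^{\ii s(\varphi(x+t/s)-\varphi(x))}v(x+t/s).
$$
This is within $C(1+t^2)n/s$ of $e^{\ii t\varphi'}v$. Integrating against the Fourier transform of $\Psi-1$ gives
$$
\|(\Psi(D/s)-e^{-\ii x})e^{\ii s\varphi}v\|\leq Cn/s .
$$
Define a mask by $\mu(0)=1$ and $\mu(\xi)=\mu(\xi+1)\Psi(\xi/s)$. Then $e^{\ii x}\mu(D)=\mu(D)e^{\ii x}\Psi(D/s)$, so that $\rho_j(\mu(D)e^{\ii s\varphi}v)\leq Cn/s$. Unitary operators in the other variables preserve $\rho_j$. We can thus take $w=\prod_j\big(\mu(D_j)e^{\ii s\varphi(x_j)}\big)v$.
\end{proof}

\subsection{Proof of Theorem~\ref{THM_upper}}
Let $n=\lceil1+\sqrt E\rceil$ and let $L$ be a large odd integer, to be chosen. Until Step 4, constants depend only on $d$ and $\varepsilon$. Define
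$$
(Jf)(x)=\psi_*(x)f(Lx),\qquad\psi_*=L^{-d/2}\sum_{|\xi|_\infty<L/2}e^{\ii\xi\cdot x}.
$$
Then $J$ is an isometry onto the functions whose Fourier coefficients are constant on the cubes of side $L$ centered on $L\mathbf Z^d$. On the Fourier side, $\rho_j$ is the norm of a difference of neighboring coefficients. Hence
\begin{equation}\label{EQ_J}
\rho(Jf)\leq2L^{-1/2}\|f\|,\qquad\|Jf\|_1\leq CL\|f\|_1 ,
\end{equation}
and the discrete Poincar\'e inequality on each cube gives
\begin{equation}\label{EQ_poincare}
\|w-JJ^*w\|\leq dL\rho(w).
\end{equation}

It suffices to steer every $\psi\in\mathcal S_E$ to within $5\varepsilon$ of $\psi_*$. Indeed, the Hamiltonians and $\psi_*$ are real. So, if $u$ steers $\bar\psi_1$ near $\psi_*$, then $u(T_u-\cdot)$ steers $\psi_*$ equally near $\psi_1$. Concatenation gives the error $10\varepsilon$, and $\varepsilon$ is arbitrary.

We construct a chain of masks, kicks and lenses from $\psi$ to $\psi_*$, in which the current vector is sometimes replaced by a nearby one. Since propagators are unitary, the errors made in these replacements and in realizing the operations add up.

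\emph{Step 1: entering the range of $J$.} Apply Lemma~\ref{LEM_focus} with $s=n_1:=nL^2$. By (\ref{EQ_poincare}), $w$ is within $C/L$ of $JJ^*w$. The frequencies $|\xi|_\infty\geq n_1L$ contribute at most $C/L$ to $w$. After truncating $J^*w$ to degree $n_1$ and normalizing, we are within $2\varepsilon+C/L$ of $Jf$, for a unit vector $f$ of degree at most $n_1$.

\emph{Step 2: the intermediate states.} Apply Lemma~\ref{LEM_synthesis} to $f$, and put $v_i=JG_i\cdots G_1f$. Then $v_0=Jf$ and $\|v_r-\psi_*\|\leq\varepsilon$. By (\ref{EQ_J}),
$$
\rho(v_i)\leq2L^{-1/2},\qquad\|v_i\|_1\leq CnL^3 .
$$
By the definition of $J$, each transition is of one of two kinds. Either $v_i=\mu(D)v_{i-1}$ with $\mu$ unimodular, or $v_i=e^{\ii\phi}v_{i-1}$ with $\|\nabla\phi\|_\infty\leq CnL^3$.

\emph{Step 3: the transitions.} Set $\sigma=nL^4$ and $b=nL^5$. For the first kind, truncate $v_{i-1}$ to degree $b$ and apply Lemma~\ref{LEM_fourier}, in which $\lambda\leq CL^{-1/2}$.

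For the second kind, put $v'=QFv_{i-1}$ and $v''=QFv_i$. By Lemma~\ref{LEM_position},
$$
\rho(v')+\rho(v'')+\|e^{\ii\phi(D/\sigma)}v'-v''\|\leq CL^{-1/2},
$$
and $\|v'\|_1\leq C\sigma$. Apply $QF$ and truncate to degree $b$, which costs $C/L$. Then apply Lemma~\ref{LEM_fourier} with $\mu=e^{\ii\phi(\cdot/\sigma)}$, replace the result by $v''$, and apply $(QF)^{-1}$.

The complete chain has the following properties.
\begin{itemize}
\item The number of operations is at most $C$.
\item The replacements cost at most $3\varepsilon+CL^{-1/2}$ in total.
\item Every lens acts on a vector with $\rho_j\leq CL^{-1/2}$, where $x_j$ is the variable of the lens.
\item All strengths $|s|$ and all norms $\|\cdot\|_1$ are at most
$$
R=Cn^dL^{5d+1}.
$$
\end{itemize}

\emph{Step 4: proof of the first statement.} Let $\gamma\in(0,1]$, and let $L$ be the least odd integer above $L_0n^\gamma$, where $L_0\geq1$. Then $R\leq CL^{q}$ with $q=d/\gamma+5d+1$.

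Choose an integer $p\geq4q+1$ and a real trigonometric polynomial $\varphi_p$ with $\varphi_p(x)=x^2/2+O(|x|^p)$ at $0$. Let a lens $Q_j^s$ of the chain act on $v$. Splitting at $|x_j|=L^{-1/4}$ and using (\ref{EQ_tail}),
$$
\|(Q_j^s-e^{\ii s\varphi_p(x_j)})v\|\leq C_pRL^{-p/4}+4L^{1/4}\rho_j(v).
$$
This is $O(L^{-1/4})$, with a constant independent of $L_0$ and $n$. For $L_0$ large, we can therefore replace all the lenses by kicks and keep the total error below $4\varepsilon$.

Realize each operation by Proposition~\ref{PRO_mask} or~\ref{PRO_kick}, with $\delta$ equal to $\varepsilon$ divided by the number of operations. The final error is at most $5\varepsilon$. The duration is bounded independently of $E$, and
$$
TV(u)\leq CR^{2+\gamma}\leq Cn^{(d+(5d+1)\gamma)(2+\gamma)} .
$$
This is at most $CE^{d+\eta}$ if $\gamma$ is small enough.

\emph{Step 5: proof of the second statement.} Take $L$ large and $\delta$ small, both independent of $E$. Realize the masks by Proposition~\ref{PRO_mask} and the lenses by Proposition~\ref{PRO_lens}. Each costs at most $CR^2\leq Cn^{2d}$.

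The only kicks are those of Step 1, where the strengths and the norms $\|\cdot\|_1$ are $O(n)$. By Proposition~\ref{PRO_kick} with $\gamma=1$, they cost $O(n^3)$, which is $O(n^{2d})$ since $d\geq2$. The error is at most $5\varepsilon$, the duration is bounded, and $TV(u)\leq CE^d$. \hfill$\blacksquare$

\section{CONCLUSIONS}

\subsection{Contribution}
The total variation of a control limits both the energy of the solution and the rate at which information can be written into it. In bounded time and in dimension $d\geq2$, the second limit is the stronger one. It forces a cost of at least $E^{d-o(1)}$ for every smooth system on a closed manifold, and the torus with finitely many explicit potentials attains this exponent.

\subsection{Perspectives}
The upper bound uses several inputs and the periodicity of the free flow, and its time depends on the accuracy. We have not proved that the exponent $d$ is attained with a single input, on a general manifold, or in arbitrarily small time. We also do not know whether the factor $T^{-2}$ given by Theorem~\ref{THM_lower} is optimal when $T$ grows like a power of $E$.

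\end{document}
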